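# WHEN DOES PERSISTENT HOMOLOGY GENERALIZE WITH A LEARNED FILTRATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Persistent Homology (PH) is added to graph models because it detects structure that message passing misses, and its filtration is often learned from data. We determine the statistical price of this extra power. Our main result is a dichotomy for all Lipschitz PersLay readouts of extended persistence. Suppose that the filtration is a free function of $N$ vertex colors, that every graph is spread over at least $n$ colors, and that there are $m$ training graphs. If the readout is bounded by the Weisfeiler-Leman test, then it is essentially a functional of Euler characteristic curves, and its Rademacher complexity is $O(\sqrt{N\log N/(nm)})$. Every other readout has worst-case complexity $n^{-o(1)}\sqrt{N/m}$ for $m\ge N\ge 12n$. The resulting gap in sample complexity is exponential and holds for every learning algorithm. We also show that, at a fixed margin, PH needs fewer samples than it has filtration parameters, by a factor polynomial in $n$. Finally, we identify the capacity of every readout of the second kind, up to polynomial changes in the margin, with the optimal message length of locally decodable codes.

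## 1 INTRODUCTION

Persistent Homology (PH) summarizes a graph by recording how components and cycles appear and disappear along a filtration. Layers such as PersLay (Carrière et al., 2020) turn this record into features for a neural network. These features can separate graphs that the Weisfeiler-Leman test (1-WL) cannot, and several architectures learn the filtration together with the classifier (Hofer et al., 2020; Horn et al., 2022; Immonen et al., 2023).

The manuscript *How well does persistent homology generalize on graphs?* (Anonymous, n.d.) asks what this power costs in data. It bounds the VC dimension of PH from below through the WL hierarchy, and reads the bound as a tension between expressivity and generalization. It also proves a margin bound for PersLay with a fixed filtration, and leaves parametrized filtrations open.

These results do not tell us whether the tension is real for classifiers with a margin. A VC bound counts arbitrarily small differences between diagrams, and a fixed filtration adds no parameters to learn. One would like to know whether a careful choice of vectorization can go beyond 1-WL while keeping the filtration cheap to learn. We show that, in the distribution-free setting, it cannot.

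### 1.1 Our contributions

We let the filtration be an arbitrary function of the vertex colors, which may be attributes, node identities or WL colors.

Our main result (Theorem 2) classifies all Lipschitz PersLay readouts. An explicit number, the *defect*, vanishes exactly when the readout is bounded by 1-WL. In that case, spreading each graph over $n$ colors divides the effective number of parameters by $n$, up to a logarithm. If the defect is positive, the saving is only $n^{o(1)}$. No readout has an intermediate rate. For graphs with $\Theta(n)$ vertices and colors and an inverse-polylogarithmic margin, this is the difference between $\mathrm{polylog}(n)$ and $n^{0.99}$ samples (Corollary 1).

We then turn to whole classifiers, in which the vectorization and the head are also learned. At scale $\gamma$, the filtration contributes at most $O(Nn^{-c\gamma^2}\log(2/\gamma))$ to the entropy of any stable classifier (Theorem 1). Its true contribution is described by locally decodable codes (Theorem 3). Colors correspond to codeword bits, $n$ to the number of errors, $1/\gamma$ to the number of queries, and capacity to the message length.

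### 1.2 Related works

**Generalization of PH.** The closest works are Anonymous (n.d.) and Brilliantov et al. (2024), who give PAC-Bayes upper bounds for PersLay and, in the latter case, PH-augmented GNNs. Morris et al. (2023) connect the VC dimension of GNNs to 1-WL. We know of no earlier classification of vectorizations by their statistical rate.

**Expressivity of PH.** Horn et al. (2022), Immonen et al. (2023) and Ballester & Rieck (2024) compare persistence diagrams with WL tests. Euler characteristic curves are a computationally cheaper alternative to diagrams (Hacquard & Lebovici, 2024; Röell & Rieck, 2024). Our results separate the two statistically.

**Locally decodable codes.** Briët, Dvir & Gopi (2017) discovered that these codes are equivalent to failures of uniform convergence for abstract smooth functions on the cube. Theorem 3 builds on their idea and shows that any one PH readout of positive defect realizes every nonadaptive code. We also use the subsampling and heavy-query arguments of Katz & Trevisan (2000). Lemma 2 adapts the matrix Khintchine proof of the two-query lower bound (see Alrabiah et al., 2023), with a reweighting as in Hsieh et al. (2023).

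**Counting components.** Estimating the number of components by truncated search is due to Chazelle et al. (2005). Encoding a parity as one cycle versus two appears in Verbin & Yu (2011). The programs in Lemma 5 are a version of those of Potechin (2017).

## 2 PRELIMINARIES

Throughout, $c,C>0$ are absolute constants that may change between occurrences, and $N\ge n\ge16$ are integers.

**Graphs and filtrations.** Graphs are finite, simple and connected, with a coloring $\mathrm{col}:V\to[N]$. The *volume* of $U\subseteq V$ is $\mathrm{vol}(U)=\sum_{v\in U}(1+\deg v)$, and $\mathrm{vol}(G)=\mathrm{vol}(V)$. A graph is *$n$-diverse* if every color class has volume at most $\mathrm{vol}(G)/n$. This implies $\mathrm{vol}(G)\ge n$. For example, a regular graph with $n$ distinctly colored vertices is $n$-diverse. The input space $\mathcal G(N,n)$ consists of all $n$-diverse graphs, with no restriction on size or degree.

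A *filtration* is any $f\in[0,1]^N$, and we write $f(v)$ for $f(\mathrm{col}(v))$. For an interval $J$, let $G_J$ be the subgraph induced by $\{v:f(v)\in J\}$. We write $\beta_0$ for the number of components, $\chi=|V|-|E|$ for the Euler characteristic, and $\beta_1=\beta_0-\chi$.

**Extended persistence.** The extended diagram (Cohen-Steiner et al., 2009) consists of four multisets of pairs $(a,b)$, which we write with $a\le b$. The multisets $\mathrm{Ord}$ and $\mathrm{Rel}$ contain the finite bars, of positive length, of sublevel and superlevel components. The multiset $\mathrm{Ext}_0$ is the single point $(\min_V f,\max_V f)$, and $\mathrm{Ext}_1$ has $\beta_1(G)$ points.

Let $\kappa(I,J)$ count the components of $G_J$ that contain a vertex with value in $I$. The diagram is determined by the following standard rank identities, valid for $s\le t$:

$$
\begin{aligned}
\#\{(a,b)\in \mathrm{Ord}: a\le s,\ b>t\}&=\kappa([0,s],[0,t])-\mathbf 1[\min\nolimits_V f\le s],\\
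\#\{(a,b)\in \mathrm{Rel}: a< s,\ b\ge t\}&=\kappa([t,1],[s,1])-\mathbf 1[\max\nolimits_V f\ge t],\\
\#\{(a,b)\in \mathrm{Ext}_1: a\ge s,\ b\le t\}&=\beta_1(G_{[s,t]}).
\end{aligned}\tag{1}
$$

It has at most $|V|+|E|\le\mathrm{vol}(G)$ points. We denote by $\mu(G,f)$ its four counting measures divided by $\mathrm{vol}(G)$.

**PersLay.** One coordinate of PersLay applies a weighted point transformation to every point and aggregates the results. We allow one function for each type of point, $\varphi=(\varphi_{\mathrm{Ord}},\varphi_{\mathrm{Rel}},\varphi_{\mathrm{Ext}_0},\varphi_{\mathrm{Ext}_1})$, and abbreviate $\psi=\varphi_{\mathrm{Ext}_1}$. We call $\varphi$ *admissible* if all four functions are bounded by 1 in absolute value and 1-Lipschitz in each coordinate, and the first two vanish on the diagonal. Its *readout* is the normalized sum

$$\Phi_\varphi(G,f)=\int\varphi\,d\mu(G,f)=\frac1{\mathrm{vol}(G)}\sum_{\tau}\sum_{p\in\tau}\varphi_\tau(p).$$

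**Stable classifiers.** Let $\mathrm{dist}(\mu,\nu)=\sup_\varphi|\int\varphi\,d\mu-\int\varphi\,d\nu|$, where the supremum is over admissible $\varphi$. A *stable readout* is a $[-1,1]$-valued function $\Psi(\mu)$ that is 1-Lipschitz for this Wasserstein-type distance. After rescaling, this includes any MLP with Lipschitz activations applied to finitely many readouts $\Phi_\varphi$. For a family $\mathcal R$ of stable readouts, define on $\mathcal G(N,n)$ the class

$$\mathcal H_{\mathcal R}=\{G\mapsto\Psi(\mu(G,f)):\Psi\in\mathcal R,\ f\in[0,1]^N\}.$$

We write $\mathcal H_\varphi$ when $\mathcal R=\{\Phi_\varphi\}$. Let $\mathcal E(\gamma)$ be the base-2 logarithm of the size of a smallest $\gamma$-net of $\mathcal R$ in the supremum norm. It is zero for one readout, and of order $p\log(2/\gamma)$ for a family with $p$ bounded parameters and a fixed Lipschitz constant in those parameters.

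**Margins and complexity.** With independent uniform signs $\sigma_i$, the worst-case Rademacher complexity is

$$\mathfrak R_m(\mathcal H)=\sup_{G_1,\dots,G_m}\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_ih(G_i).$$

Let $S$ be $m$ i.i.d. samples from a distribution $D$ of graphs with binary labels. The standard margin bound (Koltchinskii & Panchenko, 2002) states that, with probability at least $1-\delta$, all $h\in\mathcal H$ and $\theta\in[-1,1]$ satisfy

$$L_{D,0}(h-\theta)\le L_{S,\gamma}(h-\theta)+\frac C\gamma\Big(\mathfrak R_m(\mathcal H)+\frac1{\sqrt m}\Big)+C\sqrt{\frac{\log(2/\delta)}m}.\tag{2}$$

Here $L_{D,0}$ is the classification error and $L_{S,\gamma}$ is the empirical $\gamma$-margin loss.

Graphs $G_1,\dots,G_k$ are *$\gamma$-shattered* with thresholds $\theta_i$ if, for every $x\in\{\pm1\}^k$, some $h\in\mathcal H$ has $x_i(h(G_i)-\theta_i)\ge\gamma$ for all $i$. The largest such $k$ is the fat-shattering dimension $\mathrm{fat}_\gamma(\mathcal H)$.

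**Locally decodable codes.** Let $K(\ell,e,q)$ be the largest $k$ for which some encoding $\{\pm1\}^k\to\{0,1\}^\ell$ has the following property. For each $i$, a randomized decoder reads at most $q$ bits of any word within Hamming distance $e$ of the encoding of $x$, and returns $x_i$ with probability at least $2/3$. Define $K_{\mathrm{na}}$ in the same way with nonadaptive decoders. Reading a whole decision tree shows that

$$K_{\mathrm{na}}(\ell,e,q)\le K(\ell,e,q)\le K_{\mathrm{na}}(\ell,e,2^q).$$

## 3 GENERALIZATION BOUNDS

We first decide which readouts exceed 1-WL. We then prove the upper bounds, the dichotomy, and the correspondence with codes. All proofs omitted or sketched here are given in full in Appendix A.

### 3.1 EXPRESSIVITY OF A READOUT

For $0\le a\le b\le t\le1$, put

$$
\begin{aligned}
\lambda_1(a,b)&=\varphi_{\mathrm{Ord}}(a,b)+\psi(a,a)-\psi(a,b),\\
\lambda_2(a,b)&=\varphi_{\mathrm{Rel}}(a,b)+\psi(b,b)-\psi(a,b),\\
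\lambda_3(a,b,t)&=\psi(b,b)-\psi(a,b)-\psi(b,t)+\psi(a,t).
\end{aligned}
$$

The *defect* $\Lambda=\Lambda(\varphi)$ is the largest absolute value attained by these three functions.

A *frame* of $G$ is a partition of $V$ into nonempty sets $M,A,B$ such that $G[A]$, $G[B]$ and $G[A\cup B]$ are connected, and every component of $G[M]$ has a neighbor in $A$ and a neighbor in $B$. A readout of positive defect can count the components inside a frame.

**Lemma 1.** *Let $\Lambda>0$. There are $t_M,t_A,t_B\in[0,1]$ and $\lambda\in\{\pm\Lambda\}$, depending only on $\varphi$, with the following property. If $f$ takes the values $t_M,t_A,t_B$ on the parts of a frame, then*

$$\mathrm{vol}(G)\,\Phi_\varphi(G,f)=\lambda\,\beta_0(G[M])+\Theta,$$

*where $\Theta$ depends only on $\varphi$ and on the numbers of vertices in the parts and of edges within and between them.*

We call $\Phi_\varphi$ an *Euler readout* if there are 1-Lipschitz functions $g_-,g_+:[0,1]\to[-1,1]$ such that

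$$\varphi_{\mathrm{Ord}}(a,b)=g_-(a)-g_-(b),\quad \varphi_{\mathrm{Rel}}(a,b)=g_+(b)-g_+(a),\quad \psi(a,b)=-g_+(a)-g_-(b).\tag{3}$$

Apart from the single point of $\mathrm{Ext}_0$, such a readout is a linear functional of the curves $t\mapsto\chi(G_{[0,t]})$ and $t\mapsto\chi(G_{[t,1]})$; see (7).

**Proposition 1.** *For admissible $\varphi$, the following are equivalent:*

1. *$\Lambda=0$.*
2. *$\Phi_\varphi$ is an Euler readout.*
3. *$\Phi_\varphi$ is bounded by 1-WL. That is, $\Phi_\varphi(G,f)=\Phi_\varphi(G',f)$ for all $f$ whenever 1-WL does not distinguish the connected colored graphs $G$ and $G'$.*

### 3.2 UPPER BOUNDS FOR LEARNED FILTRATIONS

The Euler characteristic of a sublevel graph is a quadratic form in the indicator of the active colors. Matrix concentration then gives a fast rate.

**Lemma 2.** *Every Euler readout satisfies $\mathfrak R_m(\mathcal H_\varphi)\le C\sqrt{N\log N/(nm)}$.*

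A weaker saving holds for all stable classifiers, however expressive.

**Theorem 1.** *For every distribution $P$ on $\mathcal G(N,n)$ and every $\gamma\in(0,1]$, the class $\mathcal H_{\mathcal R}$ has a $\gamma$-cover in $L_2(P)$ whose size has logarithm at most*

$$CN\,n^{-c\gamma^2}\log(2/\gamma)+\mathcal E(\gamma/4).$$

*In particular, every admissible $\varphi$ satisfies*

$$\mathfrak R_m(\mathcal H_\varphi)\le C\sqrt{\frac{\log\log n}{\log n}}\sqrt{\frac Nm}.$$

*Proof sketch.* Up to error $\gamma$, the diagram is determined by counts of components of volume $O(\gamma^{-2})$. Diversity makes these counts estimable from the values of $f$ on a random $n^{-c\gamma^2}$ fraction of the colors. We cover the class by listing these partial filtrations. $\square$

### 3.3 THE DICHOTOMY

For the lower bound, we make the readout evaluate programs. A *program* of length $r\ge2$ and width $w$ acts on a set of $w$ states. Its step $j\in\mathbb Z_r$ reads a fixed position of a binary word $z$, and applies a permutation $\pi_j^0$ or $\pi_j^1$ according to the bit read. It *computes* a predicate $F$ if the product of its steps is the identity when $F(z)=0$, and an involution without fixed points when $F(z)=1$.

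Consider a list of programs with a common length and width. A *site* is a choice of a program in the list, a step $j$ and a state $\omega$. We build a graph with five vertices at each site:

- a *rail*;
- two *switches*, where switch $b\in\{0,1\}$ is adjacent to this rail and to the rail at $(j+1,\pi^b_j(\omega))$ in the same program;
- an *$A$-vertex*, adjacent to the rail;
- a *$B$-vertex*, adjacent to both switches.

Finally, we add one cycle that passes through all $A$-vertices and then all $B$-vertices. The graph is connected, has maximum degree 5, and has volume $6+4+4+4+5=23$ per site.

A word $z$ *selects* switch $b$ if the bit read at its step equals $b$. Let $f_z$ take the value $t_M$ on rails and selected switches, $t_A$ on $A$-vertices, and $t_B$ elsewhere.

**Lemma 3.** *Let $\Lambda>0$, and let the programs compute $F_1,\dots,F_J$. Then*

$$\Phi_\varphi(G,f_z)=\theta+\frac{\lambda}{92r}\cdot\frac1J\sum_{i=1}^J(-1)^{F_i(z)},$$

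*where $\theta$ depends only on $\varphi$ and the number of sites.*

*Proof.* Let $M$ consist of the rails and selected switches, $A$ of the $A$-vertices, and $B$ of the rest. This is a frame. Each site has exactly one selected switch, so the vertex and edge counts depend only on the number of sites.

The components of $G[M]$ correspond to the cycles of the product permutations. Program $i$ therefore contributes $w(3+(-1)^{F_i(z)})/4$ components. Apply Lemma 1 and divide by $\mathrm{vol}(G)=23Jrw$. $\square$

We apply this construction to the parity checks of a Reed-Muller code.

**Lemma 4.** *Let $\Lambda>0$ and $N\ge12n$. Let $Q$ be a power of two with $4\le Q\le n$, and put $d=\lfloor\log_Qn\rfloor$. Then $\mathcal H_\varphi$ shatters at least*

$$\frac{N}{24\,Q\,(2d)^d}$$

*graphs at margin $\Lambda/(92Q)$, with a common threshold. Each graph has maximum degree 5 and between $n$ and $12n$ vertices, all of different colors.*

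We can now state the main result.

**Theorem 2.** *Let $\varphi$ be admissible. Exactly one of the following holds.*

1. *$\Phi_\varphi$ is bounded by 1-WL. Then it is an Euler readout, and for all $m$ and all $N\ge n$,*

$$\mathfrak R_m(\mathcal H_\varphi)\le C\sqrt{\frac{\log N}{n}}\sqrt{\frac Nm}.$$

2. *$\Phi_\varphi$ is not bounded by 1-WL. Then $\Lambda>0$, and for all $m\ge N\ge12n$,*

$$c\Lambda\,e^{-C\sqrt{\log n\log\log n}}\sqrt{\frac Nm}\ \le\ \mathfrak R_m(\mathcal H_\varphi)\ \le\ C\sqrt{\frac{\log\log n}{\log n}}\sqrt{\frac Nm}.$$

*Proof.* Proposition 1, Lemma 2 and Theorem 1 give everything except the lower bound.

Suppose that $k\le m$ graphs are $\gamma$-shattered. Form a sample of size $m$ from these graphs, using each at least $\lfloor m/k\rfloor$ times. Given the Rademacher signs, choose the shattering pattern to agree with the sign of the sum in each group. A sum of $t$ random signs has expected absolute value at least $\sqrt{t/2}$. Hence

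$$\mathfrak R_m\ge\frac{\gamma k}m\sqrt{\frac{\lfloor m/k\rfloor}2}\ge\frac\gamma2\sqrt{\frac km}.$$

Use Lemma 4, taking for $Q$ the largest power of two that is at most $\exp\sqrt{\log n\log\log n}$, and $k=\lceil N/(24Q(2d)^d)\rceil\le m$. Both $\log Q$ and $d\log(2d)$ are $O(\sqrt{\log n\log\log n})$. $\square$

The separation extends from uniform convergence to arbitrary learners.

**Corollary 1.** *Fix an admissible $\varphi$ and $\alpha>1$. Let $N=12n$ and $\gamma=(\log n)^{-\alpha}$. Consider the distributions that some $h-\theta$, with $h\in\mathcal H_\varphi$ and $\theta\in[-1,1]$, classifies with margin $\gamma$.*

1. *If $\Phi_\varphi$ is bounded by 1-WL, then $O(\log^{2\alpha+1}n)$ samples suffice for expected error at most $1/10$.*
2. *Otherwise, every learning algorithm needs $n^{1-1/\alpha-o(1)}$ samples for expected error below $1/4$.*

*Proof.* For the first part, choose any classifier that fits the sample with margin $\gamma$, and apply (2) at margin $\gamma/2$.

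For the second, let $Q$ be the largest power of two that is at most $\Lambda/(92\gamma)$. Then $d\log(2d)\le(1/\alpha+o(1))\log n$, so Lemma 4 gives $k\ge n^{1-1/\alpha-o(1)}$ shattered graphs. Take the uniform distribution on them, with uniformly random labels. With at most $k/2$ samples, at least half of the labels are independent of the data, so the expected error is at least $1/4$. $\square$

### 3.4 CAPACITY AND LOCALLY DECODABLE CODES

The margin in Lemma 3 does not depend on the width. We can therefore use very wide programs, which compute any predicate in linear length.

**Lemma 5** (after Potechin, 2017)**.** *Every predicate of $q$ bits is computed by a program of length $4q$ and width $2^{2^q+1}$ that reads each bit four times.*

**Theorem 3.** *Let $\mathcal R$ be a family of stable readouts containing some $\Phi_\varphi$ of defect $\Lambda>0$. For $0<\gamma\le\Lambda/1104$,*

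$$K_{\mathrm{na}}\Big(\frac N5,\ n,\ \frac{\Lambda}{1104\gamma}\Big)\ \le\ \mathrm{fat}_\gamma(\mathcal H_{\mathcal R})\ \le\ 4K\Big(CN\log\frac2\gamma,\ c\gamma^2n,\ \frac C{\gamma^9}\Big)+6\,\mathcal E(\gamma/4),$$

*where all arguments of $K$ and $K_{\mathrm{na}}$ are rounded down.*

*Proof sketch.* For the lower bound, we store a codeword in the filtration and turn each decoder into a graph by Lemmas 3 and 5. For the upper bound, we encode a labeling of the shattered graphs by a filtration that realizes it. Diversity makes the diagram insensitive to a few corrupted colors, and truncated searches estimate the diagram with few queries. $\square$

### 3.5 DISCUSSION

Table 1: The two kinds of readout. The last column refers to the setting of Corollary 1.

| Readout | Exceeds 1-WL | $\mathfrak R_m$ for $m\ge N\ge12n$ | Samples |
|---|---|---|---|
| $\Lambda=0$ | no | $O(\sqrt{N\log N/(nm)})$ | $O(\log^{2\alpha+1}n)$ |
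| $\Lambda>0$ | yes | $n^{-o(1)}\sqrt{N/m}$ | at least $n^{1-1/\alpha-o(1)}$ |

**Choice of vectorization.** Every nonzero readout that uses only $\mathrm{Ord}$ has positive defect. So does the tent function $\max\{0,\min(s-a,b-s)\}$, with $0<s<1$, applied to all four types: evaluate $\lambda_3(0,s,1)$. In contrast, the total persistence of all four types equals $\sum_{uv\in E}|f(u)-f(v)|$ and has defect zero. Thus discarding part of the diagram can increase the sample complexity exponentially. Our lower bounds pass to a full PersLay classifier as soon as its head can output one coordinate of positive defect.

**Constant margins.** Ball et al. (2026, Theorem 25) construct nonadaptive three-query binary codes for $k$-bit messages, with length $2^{2^{O((\log\log k)^2)}}$ and success probability at least $3/4-3\delta-o(1)$ under a fraction $\delta$ of errors. Repeat such a codeword, of length at most $n$, to fill $200n$ positions as far as possible, and decode from a random copy. For $N=1000n$ and $\gamma=\Lambda/3312>0$, Theorem 3 then gives

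$$\mathrm{fat}_\gamma(\mathcal H_\varphi)\ge\exp\exp\big(c\sqrt{\log\log n}\big)$$

for large $n$. This exceeds every power of $\log n$, whereas Euler readouts need $O(\log n)$ samples at a constant margin.

**The remaining gap.** Fix a readout of positive defect. By Theorem 3, its capacity is $n^{\Omega(1)}$ at some constant margin, for infinitely many $n$ with $N=O(n)$, if and only if there are constant-query codes of polynomial length that correct a constant fraction of errors. The existence of such codes is open (Ball et al., 2026).

## 4 CONCLUSION AND LIMITATIONS

When the filtration is learned freely, the tension between expressivity and generalization takes an exact form. A PersLay readout exceeds 1-WL if and only if it loses the fast rate of Euler characteristic curves. All readouts that lose it have the same rate up to $n^{o(1)}$, and locally decodable codes describe their capacity.

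We do not determine the $n^{o(1)}$ factor. The lower bounds are worst-case and make no prediction for a particular benchmark or a restricted family of filtrations. The upper bounds require Lipschitz readouts and normalization by volume, so they do not cover division by the number of off-diagonal points, which is discontinuous in $f$. Finally, the dichotomy concerns PH readouts on graphs. It does not assert that every model bounded by 1-WL has the fast rate, and higher-dimensional complexes remain open.

## A SECTION 3 OMITTED PROOFS

We use two standard inequalities. The matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1) states that symmetric $N\times N$ matrices $Z_i$ satisfy

$$\mathbb E\Big\|\sum_i\sigma_iZ_i\Big\|\le\Big(2\log(2N)\Big\|\sum_iZ_i^2\Big\|\Big)^{1/2}.\tag{4}$$

Dudley's bound states that a class bounded by $\rho$, whose $L_2(P)$ covering numbers are at most $\mathcal N(\gamma)$ for all $P$, satisfies

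$$\mathfrak R_m\le\frac C{\sqrt m}\int_0^\rho\sqrt{\log\mathcal N(\gamma)}\,d\gamma.\tag{5}$$

### A.1 Proof of Lemma 1

By continuity, one of the $|\lambda_i|$ attains $\Lambda$. Each $\lambda_i$ vanishes when two consecutive arguments coincide, so the maximizing arguments are distinct. Write $\beta_i(U)$ for $\beta_i(G[U])$.

The graphs induced by $A$, $B$, $A\cup B$, $A\cup M$, $M\cup B$ and $V$ are connected. Their first Betti numbers are therefore determined by the vertex and edge counts. Also, $\beta_1(M)=\beta_0(M)-\chi(G[M])$. It remains to find the coefficient of $\beta_0(M)$ in the readout.

- **The maximum is $|\lambda_1(a,b)|$.** Take $t_M=a$ and $t_A=t_B=b$. By (1), $\mathrm{Ord}$ has $\beta_0(M)-1$ copies of $(a,b)$ and $\mathrm{Rel}$ is empty. In $\mathrm{Ext}_1$, the points $(a,a)$, $(b,b)$, $(a,b)$ have multiplicities $\beta_1(M)$, $\beta_1(A\cup B)$ and $\beta_1(V)-\beta_1(M)-\beta_1(A\cup B)$. The coefficient is $\lambda_1(a,b)$.

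- **The maximum is $|\lambda_2(a,b)|$.** Take $t_M=b$ and $t_A=t_B=a$. The symmetric calculation gives $\lambda_2(a,b)$.

- **The maximum is $|\lambda_3(a,b,t)|$.** Take $(t_A,t_M,t_B)=(a,b,t)$. All nonempty sublevel and superlevel graphs are connected, so $\mathrm{Ord}$ and $\mathrm{Rel}$ are empty. In $\mathrm{Ext}_1$, the points $(a,a)$, $(b,b)$, $(t,t)$ have multiplicities $\beta_1(A)$, $\beta_1(M)$, $\beta_1(B)$. The other multiplicities are

$$
\begin{aligned}
(a,b)&:\ \beta_1(A\cup M)-\beta_1(A)-\beta_1(M),\\
(b,t)&:\ \beta_1(M\cup B)-\beta_1(B)-\beta_1(M),\\
(a,t)&:\ \beta_1(V)-\beta_1(A\cup M)-\beta_1(M\cup B)+\beta_1(M).
\end{aligned}
$$

In the last case the coefficient is $\lambda_3(a,b,t)$. In every case, the point of $\mathrm{Ext}_0$ is fixed by the chosen values. $\square$

### A.2 Proof of Proposition 1

**1 implies 2.** Put $g_-(b)=-\psi(0,b)$ and $g_+(a)=\psi(0,a)-\psi(a,a)$. The equation $\lambda_3(0,a,b)=0$ gives $\psi(a,b)=-g_+(a)-g_-(b)$. The equations $\lambda_1=\lambda_2=0$ give the rest of (3).

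The function $g_-$ is 1-Lipschitz and bounded by 1. So is $g_+$, because $g_+(a)=-\psi(a,1)-g_-(1)$ and $g_+(0)=0$.

**2 implies 3.** Let $\delta_t$ denote a unit point mass. We have

$$\sum_v\delta_{f(v)}-\sum_{uv\in E}\delta_{\max(f(u),f(v))}=\delta_{\min_V f}+\sum_{(a,b)\in\mathrm{Ord}}(\delta_a-\delta_b)-\sum_{(a,b)\in\mathrm{Ext}_1}\delta_b.\tag{6}$$

Indeed, by (1), both sides give $[0,t]$ the mass $\chi(G_{[0,t]})=\beta_0(G_{[0,t]})-\beta_1(G_{[0,t]})$. In the same way, the measure

$$\delta_{\max_V f}+\sum_{(a,b)\in\mathrm{Rel}}(\delta_b-\delta_a)-\sum_{(a,b)\in\mathrm{Ext}_1}\delta_a$$

gives $[t,1]$ the mass $\chi(G_{[t,1]})$. Integrate $g_-$ against (6) and $g_+$ against this second measure, and use (3). We obtain

$$
\begin{aligned}
\mathrm{vol}(G)\Phi_\varphi(G,f)={}&(g_-(1)+g_+(0))\chi(G)+\xi(\min\nolimits_Vf,\max\nolimits_Vf)\\
&-\int_0^1g_-'(t)\chi(G_{[0,t]})\,dt+\int_0^1g_+'(t)\chi(G_{[t,1]})\,dt,
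\end{aligned}\tag{7}
$$

where $\xi(a,b)=\varphi_{\mathrm{Ext}_0}(a,b)-g_-(a)-g_+(b)$. The right side and $\mathrm{vol}(G)$ depend only on $f$, the number of vertices of each color, and the number of edges with each pair of colors. The 1-WL test determines these numbers.

**3 implies 1.** Suppose that $\Lambda>0$. Let $G[M]$ be either a hexagon or two disjoint triangles. Add two adjacent vertices, forming $A$ and $B$, and join both to all of $M$. Give the three parts three different colors.

In both graphs this coloring is stable under refinement, with the same class sizes and neighbor counts, so 1-WL does not distinguish them. By Lemma 1, their readouts differ by $\Lambda/\mathrm{vol}(G)$ for a suitable $f$. $\square$

### A.3 Proof of Lemma 2

Fix $G_1,\dots,G_m$. For $z\in\{0,1\}^N$, let $G_i[z]$ be induced by the vertices whose color $j$ has $z_j=1$. Then

$$\frac{\chi(G_i[z])}{\mathrm{vol}(G_i)}=\frac1{\mathrm{vol}(G_i)}\Big(\sum_vz_{\mathrm{col}(v)}^2-\sum_{uv\in E(G_i)}z_{\mathrm{col}(u)}z_{\mathrm{col}(v)}\Big)=z^\top W_iz,$$

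where $W_i$ is the symmetric matrix of the displayed quadratic form. Its absolute row sums $r_i(j)$ are at most the volume fractions of the colors. Hence $r_i(j)\le1/n$ and $\sum_jr_i(j)\le1$. By Cauchy-Schwarz,

$$\|W_iy\|_2^2\le\sum_jr_i(j)\sum_l|W_i(j,l)|\,y_l^2\le\frac1n\sum_lr_i(l)y_l^2,$$

so $W_i^2\preceq\mathrm{diag}(r_i)/n$.

Put $\Delta=(m/N)I+\sum_i\mathrm{diag}(r_i)$ and $Z_i=\Delta^{-1/2}W_i\Delta^{-1/2}$. Since $\Delta^{-1}\preceq(N/m)I$,

$$\sum_iZ_i^2\preceq\frac Nm\,\Delta^{-1/2}\Big(\sum_iW_i^2\Big)\Delta^{-1/2}\preceq\frac N{mn}I.$$

Also $z^\top\Delta z\le\operatorname{tr}\Delta\le2m$. By (4),

$$\mathbb E\max_z\frac1m\Big|\sum_i\sigma_iz^\top W_iz\Big|\le2\,\mathbb E\Big\|\sum_i\sigma_iZ_i\Big\|\le2\sqrt{\frac{2N\log(2N)}{mn}}.\tag{8}$$

Now divide (7) by the volume. The first term is independent of $f$ and contributes nothing to $\mathfrak R_m$. Each integral contributes at most (8), because $|g'_\pm|\le1$. The remaining term is bounded by $3/n$ and is $(4/n)$-Lipschitz in $f$ for the supremum norm. Covering $[0,1]^N$ by a grid and applying (5) bounds its contribution by $Cn^{-1}\sqrt{N/m}$. $\square$

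### A.4 A local description of the diagram

Fix integers $L,T\ge2$. A *grid filtration* takes values in $\{0,1/L,\dots,1\}$. For grid values $s\le t$, consider the five counts

$$\kappa([0,s],[0,t]),\quad\kappa([t,1],[s,1]),\quad\beta_0(G_{[s,t]}),\quad|V(G_{[s,t]})|,\quad|E(G_{[s,t]})|.$$

Let $X_G(f)$ list all these counts divided by $\mathrm{vol}(G)$. It has at most $5(L+1)^2$ coordinates. Define $\widetilde X_G(f)$ in the same way, but count only the components whose volume in $G$ is at most $T$.

A *witness* for a coordinate of $\widetilde X_G(f)$ is one of the components, vertices or edges that it counts. The *support* of a component consists of its vertices and their neighbors in $G$. The support of a vertex is itself, and that of an edge is its two ends. A support has at most $T$ vertices, and the values of $f$ on it decide whether the object is a witness.

Write $\mathrm{dist}_G(f,f')=\mathrm{dist}(\mu(G,f),\mu(G,f'))$.

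**Lemma 6.** *Let $G\in\mathcal G(N,n)$. Rounding a filtration up to the grid moves it by at most $2/L$ in $\mathrm{dist}_G$. Moreover, there is an absolute constant $C_0\ge1$ such that all grid filtrations $f,f'$ satisfy the following.*

1. *$\mathrm{dist}_G(f,f')\le C_0L\big(\|X_G(f)-X_G(f')\|_\infty+1/n\big)$.*
2. *If $f$ and $f'$ differ on at most $e$ colors, then $\|X_G(f)-X_G(f')\|_\infty\le e/n$.*
3. *$\|X_G(f)-\widetilde X_G(f)\|_\infty\le1/T$.*
4. *For each coordinate, every color occurs in the supports of at most $\mathrm{vol}(G)/n$ witnesses.*

*Proof.* By (1), rounding $f$ rounds every point of the diagram and removes the points of $\mathrm{Ord}$ and $\mathrm{Rel}$ that land on the diagonal. Admissible functions vanish at those points, and the diagram has at most $\mathrm{vol}(G)$ points. This gives the bound $2/L$.

For part 1, fix a type $\tau\ne\mathrm{Ext}_0$. For grid values $s\le b$, let $U(s,b)$ count its points with first coordinate at most $s$ and second coordinate equal to $b$. This is a signed sum of at most four left sides of (1). So it changes by at most $C(\mathrm{vol}(G)\|X_G(f)-X_G(f')\|_\infty+1)$ when $f$ is replaced by $f'$.

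By summation by parts, the points with second coordinate $b$ contribute

$$\varphi_\tau(b,b)U(b,b)+\sum_{s<b}\big(\varphi_\tau(s,b)-\varphi_\tau(s+1/L,b)\big)U(s,b)$$

to the unnormalized readout. The absolute values of the coefficients sum to at most 2. Sum over $b$ and $\tau$, and note that $\mathrm{Ext}_0$ changes the total by at most 2. Dividing by $\mathrm{vol}(G)\ge n$ proves part 1.

For part 2, the vertices whose values change have total volume at most $e\,\mathrm{vol}(G)/n$. This volume bounds the number of affected vertices and edges. It also bounds the size of their closed neighborhood. Components that avoid this neighborhood are the same, with the same values, under both filtrations. For each filtration, the other components are disjoint and meet the neighborhood.

Part 3 holds because at most $\mathrm{vol}(G)/T$ disjoint components have volume above $T$. For part 4, a vertex $v$ lies in at most $1+\deg v$ supports, again by disjointness. Sum this over a color class. $\square$

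**Parameters.** In A.5 and A.8, given $\gamma\in(0,1]$, let $L$ be the least integer of the form $2^\ell-1$ with $L\ge8/\gamma$, and set

$$\varepsilon=\frac{\gamma}{28C_0L},\qquad T=\lceil1/\varepsilon\rceil.$$

Thus $L=\Theta(\gamma^{-1})$, $\varepsilon=\Theta(\gamma^2)$ and $T=\Theta(\gamma^{-2})$. Rounding a filtration changes a stable readout by at most $\gamma/4$.

### A.5 Proof of Theorem 1

Round the filtration and replace the readout by a member of a $\gamma/4$-net. This costs at most $\gamma/2$. It remains to cover the grid filtrations to within $\gamma/4$ in the pseudometric $(\mathbb E_{G\sim P}\,\mathrm{dist}_G(f,f')^2)^{1/2}$.

Put $p=n^{-1/(2T)}$. We will find a cover whose size has logarithm at most $CN\sqrt p\log(L+1)$. This suffices, since $\sqrt p\le n^{-c\gamma^2}$.

If $p>1/3$ or $\sqrt n<15(L+1)^2T/\varepsilon^2$, then $p$ is bounded below by an absolute constant. In the second case this is because $\log n=O(\log(2/\gamma))=O(T)$. The set of all $(L+1)^N$ grid filtrations is then small enough. We may therefore assume that neither inequality holds. In particular, $1/n\le\varepsilon$.

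Fix a grid filtration $f$. Let $R\subseteq[N]$ contain each color independently with probability $p$. For a witness $W$, let $c_W$ be the set of colors in its support. Define $Y_G$ coordinate by coordinate as

$$Y_G=\frac1{\mathrm{vol}(G)}\sum_{W}p^{-|c_W|}\,\mathbf 1[c_W\subseteq R].$$

This vector is determined by $G$, $R$ and $f|_R$, and its mean is $\widetilde X_G(f)$.

Each coordinate has at most $\mathrm{vol}(G)$ witnesses. By Lemma 6(4), each of them shares a color with at most $T\,\mathrm{vol}(G)/n$ witnesses, itself included. Two summands with no shared color are independent, and any two have covariance at most $p^{-T}=\sqrt n$. Each coordinate therefore has variance at most $T/\sqrt n$, and

$$\mathbb E_R\,\mathbb E_{G\sim P}\|Y_G-\widetilde X_G(f)\|_\infty^2\le\frac{5(L+1)^2T}{\sqrt n}\le\frac{\varepsilon^2}3.$$

Two applications of Markov's inequality give a set $R_f$ with $|R_f|\le3pN$ for which the inner expectation is at most $\varepsilon^2$.

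Assign to $f$ the pair $(R_f,f|_{R_f})$. If $f$ and $f'$ receive the same pair, they have the same $Y_G$ for all $G$. By Lemma 6(3), the $L_2(P)$ norm of $\|X_G(f)-X_G(f')\|_\infty$ is then at most $4\varepsilon$. By Lemma 6(1), their distance is at most $5C_0L\varepsilon\le\gamma/4$.

One representative for each assigned pair thus gives a cover. The logarithm of its size is at most

$$\log\sum_{i\le3pN}\binom Ni(L+1)^i\le3pN\log\frac{e(L+1)}{3p}\le CN\sqrt p\log(L+1).$$

For a single readout, $\mathcal E=0$. The Rademacher bound follows from (5), because the substitution $\gamma=t/\sqrt{\log n}$ gives

$$\int_0^1n^{-c\gamma^2/2}\sqrt{\log(2/\gamma)}\,d\gamma\le C\sqrt{\frac{\log\log n}{\log n}}.\qquad\square$$

### A.6 Proof of Lemma 4

**The code.** Put $n_0=Q^d$, so that $n/Q<n_0\le n$. Choose $Y\subseteq\mathbb F_Q$ with

$$|Y|=\lfloor(Q-2)/d\rfloor+1\ge Q/(2d).$$

Every assignment of bits to $Y^d$ extends, by interpolation in each variable, to a polynomial $H$ on $\mathbb F_Q^d$ of total degree at most $Q-2$. Fix an $\mathbb F_2$-linear map $\eta:\mathbb F_Q\to\mathbb F_2$ with $\eta(1)=1$, and put $z_y=\eta(H(y))$.

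Since $\sum_{t\in\mathbb F_Q}t^j=0$ for $0\le j\le Q-2$, the polynomial $H$ sums to zero on every line. Hence the bit assigned to $x\in Y^d$ is the parity of $z$ on the other $Q-1$ points of any line through $x$.

**The graphs.** Such a parity is computed by a program of width 2 and length $Q-1$, which swaps its states whenever it reads a 1. For $x\in Y^d$, list $u=\lceil n/(5n_0)\rceil$ copies of this program for every line through $x$. Let $G_x$ be the graph of this list.

The lines partition the points other than $x$. So the sites are indexed by a copy, a point $y\ne x$ and a state. Color each vertex by this index together with its role among the five vertices of its site. The vertices of $G_x$ have distinct colors, and all the graphs together use at most $10un_0\le2n+10n_0\le12n$ colors.

Each graph has $10u(n_0-1)\ge n$ vertices and volume $46u(n_0-1)\ge6n$. Every vertex has volume at most 6, so $G_x$ is $n$-diverse.

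**Shattering.** The value of $f_z$ at a vertex depends only on its color, and not on $x$. So $f_z$ is a single filtration for all these graphs. All programs in $G_x$ compute $z_x$, and Lemma 3 gives

$$\Phi_\varphi(G_x,f_z)=\theta+\frac{\lambda(-1)^{z_x}}{92(Q-1)},$$

with the same $\theta$ for all $x$. These $|Y|^d$ graphs are therefore shattered at the stated margin.

Repeat the construction on $\lfloor N/(12n)\rfloor\ge N/(24n)$ disjoint sets of colors. The total number of shattered graphs is at least

$$\frac N{24n}\cdot\frac{n_0}{(2d)^d}\ge\frac N{24Q(2d)^d}.\qquad\square$$

### A.7 Proof of Lemma 5

Let $F$ be the predicate. A state is a pair $(H,b)$, where $H:\mathbb F_2^q\to\mathbb F_2$ and $b\in\mathbb F_2$. A *sweep* has $q$ steps, of which step $j$ translates the argument of $H$ by the $j$th unit vector if $z_j=1$. Thus a sweep replaces $H$ by $H(\cdot+z)$.

Perform the following sequence twice: a sweep, then $b\leftarrow b+H(0)$, then a sweep, then $H\leftarrow H+F$. The two assignments are permutations that do not depend on $z$, so we merge each into the preceding step.

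One execution sends $(H,b)$ to $(H+F,\,b+H(z))$. Two executions send it to $(H,\,b+F(z))$, as required. $\square$

### A.8 Proof of Theorem 3

**From codes to graphs.** Let $N'=\lfloor N/5\rfloor$ and $q=\lfloor\Lambda/(1104\gamma)\rfloor$. Take a code of length $N'$, with $k\ge1$ message bits and nonadaptive $q$-query decoders, that corrects $n$ errors. Distinct codewords are at distance more than $2n$, so $N'>2n$.

Decoder $i$ samples $q$ positions, possibly repeated, and a predicate $F$ of their values, and returns $(-1)^F$. Its correctness is a finite system of rational linear inequalities in the sampling probabilities. We may therefore take these probabilities to be rational.

The *load* of a position is the expected number of queries that the decoder makes to it. Fewer than $n$ positions have load above $q/n$, so the decoder stays correct if it sees zeros at these positions. Append $n$ zeros to every codeword, and redirect each query to such a position to a uniformly random appended position. Now all loads are at most $q/n$. On the extended codeword $z$ of a message $x$, the output of decoder $i$ still has correlation at least $1/3$ with $x_i$.

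Represent each decoder as the uniform distribution on a finite list, and let all lists have the same length, divisible by $n$. Convert the entries to programs by Lemma 5. Let $G_i$ be the graph of the $i$th list.

Give switch $b$ the color $(j,b)$ if its step reads position $j$. Color the rails evenly with $n$ further colors, and do the same for the $A$-vertices and for the $B$-vertices. This uses $2(N'+n)+3n\le5N'\le N$ colors.

The fraction of steps that read a position is its load divided by $q$, which is at most $1/n$. So every $G_i$ is $n$-diverse. The function $f_z$ depends only on colors, and Lemma 3 with $r=4q$ gives

$$\operatorname{sign}(\lambda)\,x_i\big(\Phi_\varphi(G_i,f_z)-\theta\big)\ge\frac{\Lambda}{92\cdot4q\cdot3}\ge\gamma.$$

Since $x$ is arbitrary, the $k$ graphs are $\gamma$-shattered.

**From graphs to codes.** Suppose that $k>6\,\mathcal E(\gamma/4)$ graphs are $\gamma$-shattered. For each sign pattern, round a realizing filtration and replace its readout by a member of a $\gamma/4$-net. A margin of $\gamma/2$ remains.

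More than $2^{5k/6}$ patterns now use the same readout $\Psi$. Since $\sum_{i\le k/4}\binom ki\le2^{0.82k}$, the Sauer-Shelah lemma gives $k'>k/4$ coordinates on which these patterns take all values. After relabeling, for each $x\in\{\pm1\}^{k'}$ there is a grid filtration $f_x$ with

$$x_i\big(\Psi(\mu(G_i,f_x))-\theta_i\big)\ge\gamma/2\qquad(i\le k').\tag{9}$$

Encode $x$ by the $N\ell$ bits describing $f_x$. We show that this code corrects $\lfloor\varepsilon n\rfloor$ errors with $O(\gamma^{-9})$ queries when $\varepsilon n\ge1$. If $\varepsilon n<1$, it suffices to note that (9) makes the encoding injective, so $k'\le N\ell=K(N\ell,0,1)$.

Since $L+1=2^\ell$, a received word describes a grid filtration $g$. If it has at most $\varepsilon n$ errors, Lemma 6(2) and (3) give

$$\|\widetilde X_{G_i}(g)-X_{G_i}(f_x)\|_\infty\le2\varepsilon.$$

Decoder $i$ knows $G_i$ and estimates $\widetilde X_{G_i}(g)$ as follows. For a component count, it samples a vertex with probability proportional to its volume. It explores the component of that vertex in the relevant induced graph, and stops if the discovered volume exceeds $T$. It returns the reciprocal of the component's volume if the component is a witness, and zero otherwise. This is an unbiased estimate in $[0,1]$ that reads at most $T$ values of $g$. Vertex and edge counts are estimated by sampling a vertex or an edge.

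By Hoeffding's inequality, $O(\varepsilon^{-2}\log L)$ repetitions for each coordinate give, with probability at least $2/3$, a vector $Y$ within $\varepsilon$ of $\widetilde X_{G_i}(g)$ in every coordinate. The number of bits read is

$$O(L^2\varepsilon^{-2}T\ell\log L)=O\big(\gamma^{-8}\log^2(2/\gamma)\big)=O(\gamma^{-9}).$$

Without further queries, the decoder finds a grid filtration $f'$ that minimizes $\|X_{G_i}(f')-Y\|_\infty$. On the event above, $f_x$ achieves $3\varepsilon$, so $\|X_{G_i}(f')-X_{G_i}(f_x)\|_\infty\le6\varepsilon$. By Lemma 6(1),

$$\mathrm{dist}_{G_i}(f',f_x)\le7C_0L\varepsilon=\gamma/4.$$

By (9), the sign of $\Psi(\mu(G_i,f'))-\theta_i$ is $x_i$. Hence $k<4K(N\ell,\lfloor\varepsilon n\rfloor,C\gamma^{-9})$, which proves the upper bound. $\square$
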